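# Testing for multimodality in higher dimensions - the null distribution of excess mass statistics at regular unimodal densities

Claude

*Autonomous unpublished manuscript*

We study excess mass tests for multimodality in $\mathbf R^d$, $d\ge2$, when the density is smooth and has a nondegenerate mode, positively curved convex contours and regular tails. The gain in excess mass from using two disjoint sets instead of one is treated for convex sets in the plane and, if the contours are elliptical, for ellipsoids in every dimension. Hartigan's statistic is treated for convex sets in every dimension. With probability tending to one, each statistic is determined by the observations in a shrinking neighbourhood of the mode. The gain statistic, multiplied by $n^{(d+2)/(d+4)}$, has a nondegenerate limit law which depends on the density only through a scale factor. Hartigan's statistic has exact order $n^{-(d+2)/(2d+1)}$ for $d\ge4$. Given enough derivatives at the mode, we obtain tests with asymptotically exact level in every dimension. For ellipsoids, and for convex sets if $d\le4$, critical values can be simulated from standard normal samples of a suitably changed size.

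*Subject classifications.* Primary 62G10; secondary 62G20, 62H15.

*Key words and phrases.* Excess mass, multimodality, null distribution, convex sets, empirical process theory, bootstrap.

## 1. Introduction

Let $F_n$ be the empirical measure of i.i.d. observations $X_1,\dots,X_n$ from a distribution $F$ on $\mathbf R^d$ with density $f$. Write $|A|$ for the Lebesgue measure of $A$ and put $H_{n,\lambda}(A)=F_n(A)-\lambda|A|$. The *empirical excess mass* at level $\lambda\ge0$ over a class $\mathbb C$ is the supremum of $H_{n,\lambda}$ over $\mathbb C$. If $\mathbb C$ consists of convex sets and contains the *density contour clusters* $\Gamma(\lambda)=\{f\ge\lambda\}$, then $f$ is unimodal, and a second set should add little excess mass.

This leads to two test statistics. The first, $T_n$, is the largest gain over all levels from using two disjoint sets instead of one. It was introduced for intervals by Müller and Sawitzki (1991), and it is the statistic of Polonik (1995, Section 5) when his larger class consists of disjoint pairs. The second, $S_n$, goes back to Hartigan (1987). It keeps the best single set fixed and looks for the best set outside it.

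To use these statistics one needs their null distributions. Polonik gave upper bounds for their order. He found a limit distribution only for uniform $F$ and Donsker classes, where the order is $n^{-1/2}$, and suggested using it as a conservative calibration. On the line, Cheng and Hall (1998) found the limit law for regular unimodal densities and used it to calibrate the test. As far as we know, neither the null distribution nor the exact order has been determined for such densities when $d\ge2$.

We do this under the regularity assumptions (A1) and (A2) of Section 2. They require a $C^2$ density whose contour clusters lie in $\mathbb C$, with a nondegenerate mode, no other critical point, positively curved contours and regular tails. The orders are as follows.

| Class | Statistic | Bound from Polonik (1995) | Exact order |
|---|---|---|---|
| convex sets, $d=2$ | $T_n,S_n$ | $n^{-4/7}$ | $n^{-2/3}$ |
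| ellipsoids, $d\ge2$ | $T_n,S_n$ | $(\log n/n)^{2/3}$ | $n^{-(d+2)/(d+4)}$ |
| convex sets, $d=3$ | $S_n$ | $n^{-1/2}\log n$ | $n^{-5/7}$, up to logarithms |
| convex sets, $d\ge4$ | $S_n$ | $n^{-2/(d+1)}$ | $n^{-(d+2)/(2d+1)}$ |

In the first two rows we identify the limit law of $T_n$. In all four rows, given enough derivatives at the mode, we estimate the null distribution consistently in total variation. This yields tests of asymptotically exact level, including cases where $\mathbb C$ is far from being a Donsker class.

The difficulty for $d\ge2$ is that a whole contour is fitted to the data, rather than two endpoints. The available bounds for the effect of this fit are much larger than the contribution of the mode, so one has to show that the effect cancels. We prove by a deterministic argument that a second set can profit only from a bounded number of small caps of the contour.

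The paper is organized as follows. Section 2 contains definitions and assumptions. Section 3 gives the exact rates and shows that the statistics are determined near the mode. The null distribution is described in Section 4 and used for calibration in Section 5. All proofs are in Section 6.

We end with related work. Calibration by matching the behaviour of $f$ at its mode is the idea of Cheng and Hall (1998). Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) gave a smoothed bootstrap version, also on the line. Estimation of a single contour is studied by Nolan (1991), Tsybakov (1997) and Berthet and Einmahl (2020). Multivariate mode tests of a different, local kind are due to Burman and Polonik (2009) and Eckle et al. (2016). Our proofs borrow truncated chaining and the removal of empty caps from Dudley (1982) and Schmidt (1975). The dissection of a triangle in Lemma 6.3 is a simple form of the cap coverings of Bárány and Larman (1988).

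## 2. The test statistics

Let $\mathcal C^d$ be the class of compact convex sets and $\mathcal E^d$ the class of closed, possibly degenerate, ellipsoids. Both include $\emptyset$. For a signed measure $H$ define

$$
\begin{aligned}
E(H)&=\sup\{H(A):A\in\mathbb C\},\\
T(H)&=\sup\{H(A)+H(B):A,B\in\mathbb C\text{ disjoint}\}-E(H),\\
S(H)&=\sup\{H(B):A,B\in\mathbb C\text{ disjoint},\ H(A)=E(H)\}.
\end{aligned}
$$

For $H=H_{n,\lambda}$ maximizers exist, and we write $E_n(\lambda)$, $T_n(\lambda)$, $S_n(\lambda)$. Clearly

$$0\le S_n(\lambda)\le T_n(\lambda)\le\min\{E_n(\lambda),1-E_n(\lambda)\}.\tag{2.1}$$

The test statistics are $T_n=\sup_{\lambda\ge0}T_n(\lambda)$ and $S_n=\sup_{\lambda\ge0}S_n(\lambda)$. We consider three cases and denote the statistic by $U$:

- **(a)** $\mathbb C=\mathcal C^2$, and $U=T$ or $U=S$;
- **(b)** $\mathbb C=\mathcal E^d$, $d\ge2$, and $U=T$ or $U=S$;
- **(c)** $\mathbb C=\mathcal C^d$, $d\ge3$, and $U=S$.

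Put $p=1$ in cases (a) and (b), and $p=(d-1)/2$ in case (c). Let

$$D=d+2p+2,\qquad r_n=n^{-1/D}.$$

For a finite point configuration $\xi$, regarded as a counting measure, let

$$V(\xi)=\sup_{u\ge0}U(\xi-u\,\mathrm{Leb}).$$

Then $V(\xi_n)=nU_n$ for the sample $\xi_n=nF_n$, and $V$ is invariant under invertible affine maps. For an ellipsoid $\mathcal W$, called a *window*, define $V(\xi;\mathcal W,\tau)$ in the same way, using only sets contained in $\mathcal W$ and levels $u\ge\tau$. This depends only on the points in $\mathcal W$. Closed balls are denoted by $\mathbb B(x,r)$, and $\mathbb B(r)=\mathbb B(0,r)$.

**General assumptions:** Let $M=\max f$. For notational convenience the mode is placed at $0$.

**(A1)** *The density $f$ is positive and $C^2$, and $\Gamma(\lambda)\in\mathbb C$ for all $\lambda>0$. The gradient vanishes only at $0$, and $J=-\nabla^2f(0)$ is positive definite. For $0<\lambda<M$ the principal curvatures of $\partial\Gamma(\lambda)$ are positive.*

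**(A2)** *For some $\kappa>0$ we have $\langle x,\nabla f(x)\rangle\le-(d+\kappa)f(x)$ for large $\|x\|$. With $R=\operatorname{diam}\Gamma(\lambda)$, there is $L=L(\lambda)=\lambda^{-o(1)}$ as $\lambda\to0$ such that the principal curvatures of $\partial\Gamma(\lambda)$ lie in $[1/(LR),L/R]$, and $\|\nabla f\|\le L\lambda/R$ on $\{f\le4\lambda\}$.*

These assumptions are in force in all results below.

**Examples:** Normal and multivariate $t$ densities satisfy (A1) and (A2) in all three cases. In cases (a) and (c), so does every $C^2$ density with $aI\le-\nabla^2\log f\le bI$, where $0<a\le b$. Here one can take $L(\lambda)=C\log(1/\lambda)$, and no symmetry is required.

## 3. Localization at the mode

<u>*Rates of convergence:*</u>

**Theorem 3.1:** *In cases (a), (b), and in case (c) with $d\ge4$, both $U_n/r_n^{d+2}$ and its reciprocal are $O_P(1)$. In case (c) with $d=3$, both are $O_P((\log n)^C)$ for some $C$.*

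Levels bounded away from the maximum contribute a smaller order.

**Proposition 3.2:** *In cases (a)–(c), for every $\lambda_1<M$ and $\varepsilon>0$,*

$$\sup_{0\le\lambda\le\lambda_1}U_n(\lambda)=O_P(n^{-\beta+\varepsilon}),\qquad \beta=\frac{d+3}{D+1}>\frac{d+2}{D}.$$

<u>*Dependence on the observations near the mode:*</u>

**Theorem 3.3:** *Consider any of the cases (a)–(c), and let $\rho_n$ be of exact order $r_n\exp(\sqrt{\log n})$. There is a constant $C$ such that, with probability tending to one,*

$$nU_n=V(\xi_n;\mathcal W,\tau)$$

*simultaneously for all windows $\mathcal W\supset\mathbb B(C\rho_n)$ and all $\tau$ with $M-3\rho_n^2\le\tau/n\le M-\rho_n^2$.*

Because this is an exact equality, it lets us compare null distributions without knowing how the statistic should be centred or scaled.

## 4. The asymptotic null distribution

Define

$$\theta=\frac{(2\pi)^{d/2}M^{(d+2)/2}}{\sqrt{\det J}},\qquad c_f=\Big(\frac{M^{d+2}}{\det J}\Big)^{1/(d+4)}=\Big(\frac{\theta^2}{(2\pi)^d}\Big)^{1/(d+4)}.$$

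The number $\theta$ is Laplace's approximation to $\int f$. It is affine invariant and equals $1$ for normal densities.

Let $W$ be Gaussian white noise on $\mathbf R^d$. In cases (a) and (b) we take a version which is continuous, for the distance $|A\triangle B|$, on the sets of $\mathbb C$ in each ball. Put

$$Y_s(A)=W(A)+\int_A\big(s-\tfrac12\|y\|^2\big)\,dy,\qquad Z=\sup_{s\in\mathbf R}T(Y_s).$$

The law of $Z$ depends only on $\mathbb C$.

**Theorem 4.1:** *In cases (a) and (b),*

$$n^{(d+2)/(d+4)}\,T_n\to c_fZ\qquad\text{in distribution}.$$

*We have $0<Z<\infty$ almost surely, and $P(Z>z)>0$ for every $z$.*

The next theorem also covers Hartigan's statistic. Let $\mathcal L_k$ be the law of $V$ for $k$ independent standard normal vectors in $\mathbf R^d$, and let $d_{TV}$ denote total variation distance.

**Theorem 4.2:** *Consider cases (a), (b), or case (c) with $d\le4$. Suppose that $f$ is $C^3$ near its mode. If the integers $k_n$ satisfy $k_n=\theta n(1+O(n^{-\eta}))$ for some $\eta>(p-1)/D$, then*

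$$d_{TV}\big(\operatorname{law}(nU_n),\mathcal L_{k_n}\big)\to0.$$

The condition on $\eta$ is $\eta>1/18$ for $\mathcal C^4$, and $\eta>0$ otherwise.

**Example:** A bivariate $t$ density with $k$ degrees of freedom has $\theta=k/(k+2)$. Thus, as far as $V$ is concerned, $n$ bivariate Cauchy observations behave asymptotically like $n/3$ normal observations.

## 5. Tests with asymptotically exact level

<u>*Calibration:*</u>

**Theorem 5.1:** *Define an estimated null distribution $\widehat{\mathcal L}_n$ in one of the following ways.*

*(i) Under the assumptions of Theorem 4.2, let $\hat\theta>0$ satisfy $\hat\theta=\theta+O_P(n^{-\eta})$ with $\eta>(p-1)/D$. Put $\widehat{\mathcal L}_n=\mathcal L_{\lceil\hat\theta n\rceil}$.*

*(ii) In any of the cases (a)–(c), let $\hat f$ be a uniformly consistent estimator of $f$ with a maximum at $\hat x$. Suppose that its uniform error on a neighbourhood of the mode is $O_P(n^{-\eta})$ with $\eta>(p+1)/D$. Put*

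$$\rho_n=r_n\exp(\sqrt{\log n}),\qquad\widehat{\mathcal W}=\mathbb B(\hat x,\rho_n\log n),\qquad\hat\tau=n(\hat f(\hat x)-2\rho_n^2).$$

*Let $\widehat{\mathcal L}_n$ be the conditional law of $V(\xi^*;\widehat{\mathcal W},\hat\tau)$, where $\xi^*$ is a Poisson process on $\widehat{\mathcal W}$ with intensity $n\max(\hat f,0)$.*

*Then $d_{TV}(\widehat{\mathcal L}_n,\operatorname{law}(nU_n))\to0$ in probability.*

*Moreover, fix $N$ and $\alpha\in(0,1)$ with $\alpha(N+1)$ an integer. Draw $N$ values independently from $\widehat{\mathcal L}_n$, and reject if $nU_n$ is among the $\alpha(N+1)$ largest of all $N+1$ values, with ties broken at random. The rejection probability tends to $\alpha$.*

Standard kernel estimators meet these requirements. In (i), a smooth kernel with bandwidth $n^{-1/(d+6)}$ gives plug-in estimators for every $\eta<1/(d+6)$. In (ii), if $f$ is $C^m$ near the mode, a kernel of order $m$ gives every $\eta<m/(2m+d)$. This suffices when $m>p+1$.

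<u>*Power:*</u>

Let $\psi$ be bounded and compactly supported, with integral zero. Call $\psi$ *split* if there are $B_1,B_2\in\mathbb C$ with $\int_{B_i}\psi>0$ and

$$\sup\Big\{\int_A\psi:A\in\mathbb C\text{ meets }B_1\text{ and }B_2\Big\}<\sup_{A\in\mathbb C}\int_A\psi .$$

An example is $\psi_0=1_{B_1}+1_{B_2}-2\cdot1_{B_3}$ for three disjoint congruent balls, with $B_3$ midway between the others. By the Brunn–Minkowski inequality, the left side is then at most $(1-2^{-d})|B_1|$, and the right side equals $|B_1|$.

**Proposition 5.2:** *Consider any of the cases (a)–(c). Let $\psi$ be split, and let the observations have density $f_n(x)=f(x)+a_nr_n^2\psi(x/r_n)$, where $a_n>0$ and $a_nr_n^2\to0$.*

*(i) Suppose $a_n\to\infty$, faster than every power of $\log n$ if $\mathbb C=\mathcal C^3$. Then $P(U_n\ge ca_nr_n^{d+2})\to1$ for some $c>0$. In particular, the test in Theorem 5.1(i) has power tending to one if $\hat\theta=O_P(1)$ under $f_n$.*

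*(ii) If $p=1$ and $a_n\to0$, the total variation distance between the samples from $f_n$ and from $f$ tends to zero.*

Hence in cases (a) and (b) the test attains the optimal rate against this family of alternatives.

**Remarks:** (i) The level statements are for fixed $f$ satisfying (A1) and (A2). Flat parts and shoulders are excluded. They need a different calibration already on the line (Cheng and Hall (1999)).

(ii) We do not treat $T_n$ over convex sets for $d\ge3$, or larger classes with overlapping sets or holes. For $S_n$ we approximate the null distribution but do not identify a limit law.

(iii) The results are asymptotic. In the plane, the exponents in Theorem 3.1 and Proposition 3.2 differ by only $1/21$, so convergence may be slow.

## 6. Proofs

Positive constants $c,C$ may depend on $d$ and $f$, and $n$ is large. Outer probability is understood where necessary. Put

$$q=\frac{d+1}2,\qquad\zeta=\frac{2p}{D+1}.$$

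We shall use the identities

$$\frac{q+1}{p+q+1}=\beta,\qquad D\beta=d+2+\zeta,\qquad \frac{r_n^{-2p}}{n}=r_n^{d+2}.\tag{6.1}$$

Let $\chi=1$ if $\mathbb C=\mathcal C^3$, and $\chi=0$ otherwise. In cases (a) and (c), let $\mathbb K$ be the class of bounded convex Borel sets. In case (b), let it be the class of bounded Boolean combinations of three ellipsoids, which is a VC-class.

**Proofs of Section 3:**

We need two stochastic bounds and a geometric lemma. In the first bound, each observation may be discarded by a fixed randomized rule, independently of the others. Let $\mu_n$ give mass $1/n$ to each retained point, and let $\mu$ be its mean.

**Lemma 6.1:** *Suppose $\mu$ has a density bounded by $b$. Let $Q$ be a rectangular box, $0<t\le1$ and $z\ge1$. With probability at least $1-e^{-z}$, all $K\in\mathbb K$ satisfy*

$$|(\mu_n-\mu)(K\cap Q)|\le tb|K\cap Q|+Ct^{-p}\,\frac{z+l}{n},$$

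*where $l=\log(2+nb|Q|t^{p+1})+\chi\log^2(2/t)$ and $C$ depends only on $d$.*

**Proof:** For a class of sets of $\mu$-measure at most $N/n$, write $\Xi=n\sup|\mu_n-\mu|$. The suprema used here can be taken over countable subclasses. We use three known facts.

1. With probability at least $1-e^{-z}$, $\Xi\le2\mathbf E\Xi+C(\sqrt{Nz}+z)$ (Bousquet (2002)).
2. For a VC-class of subsets of $Q$, $\mathbf E\Xi\le C(\sqrt{Nl'}+l')$, where $l'=\log(2+n\mu(Q)/N)$ and $C$ depends on the index (Chernozhukov, Chetverikov and Kato (2014), Corollary 5.1).
3. For $0<\varepsilon\le1$, the convex subsets of a box $P$ are covered by $\exp(C\varepsilon^{-(d-1)/2})$ brackets of volume at most $\varepsilon|P|$ (Bronshtein (1976), Dudley (1984)).

By a volume preserving linear map we may take $Q$ to be a cube. Put $v_0=t^{-p-1}/(nb)$. Consider $v=2^jv_0$, $j\ge0$, with $j=0$ or $v\le2|Q|$, and let $N=nbv$. There are $O(l)$ such values, and $tN=t^{-p}$ for $j=0$. By a union bound, it suffices to show for each $v$ that, with probability at least $1-e^{-z}$,

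$$\sup_{|K\cap Q|\le v}n|(\mu_n-\mu)(K\cap Q)|\le tN/2+Ct^{-p}(z+l).\tag{6.2}$$

In case (b) this follows from facts 1 and 2 and the inequality between arithmetic and geometric means.

In the convex cases, first consider the convex subsets of a fixed box of volume at most $Cv$. Chain through their lower brackets at $\varepsilon=2^{-k}$, $0\le k\le k_*$, and bound the remainder by the last bracket. The links at step $k$ are bounded by $1$ and have second moment at most $C2^{-k}N/n$. Bernstein's maximal inequality and fact 3 give

$$\mathbf E\Xi\le C2^{-k_*}N+C\sum_{k\le k_*}\big(\sqrt N\,2^{k(d-3)/4}+2^{k(d-1)/2}\big).$$

Taking $2^{k_*}$ comparable to a large multiple of $1/t$ yields

$$\mathbf E\Xi\le tN/8+Ct^{-p}\big(1+\chi\log^2(2/t)\big).$$

Every convex subset of $Q$ of volume at most $v$ lies in one of $(2+|Q|/v)^C$ fixed boxes of volume at most $Cv$. For $v\ge|Q|$ use $Q$ itself. Otherwise, let $a$ be the side of $Q$. John's theorem, followed by enlargement, gives an enclosing box with volume in $[v,Cv]$ and sides at most $Ca$. Its sides are then at least $cav/|Q|$. After doubling the box, its position and sides can be rounded to precision $cav/|Q|$, and its orientation to precision $cv/|Q|$. Fact 1 and a union bound over the rounded boxes prove (6.2). ❑

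By (A2), $f(x)\le C\|x\|^{-d-\kappa}$. Hence the complement of $Q_\infty=[-n^{3/\kappa},n^{3/\kappa}]^d$ has $F$-measure at most $n^{-2}$. With probability at least $1-1/n$ it contains no observation.

Put $\ell(r)=\log(2r/r_n)$ if $\chi=0$, and $\ell(r)=\log^2n$ if $\chi=1$.

**Lemma 6.2:** *Let $r_n\le r\le1$ and $1/n\le t\le1$. With probability at least $1-Cr_n/r$, all $K\in\mathbb K$ satisfy*

$$|(F_n-F)(K)|\le t\int_K\big(r^2+\min(\|x\|^2,1)\big)dx+Ct^{-p}r^{-2p}\,\frac{\ell(r)}n.$$

**Proof:** Let $j_*$ be the first integer with $2^{j_*}r>1$. Put $Q_j=[-2^jr,2^jr]^d$ for $0\le j<j_*$, $Q_{j_*}=Q_\infty$ and $Q_{-1}=\emptyset$. Each $Q_j\setminus Q_{j-1}$ splits into at most $2d$ boxes, on which the integrand is at least $4^{j-1}r^2$.

Apply Lemma 6.1 to these boxes with $b=M$, $t_j=t4^{j-1}r^2/\max(M,1)$ and $z_j=1+\ell(r)+j$. The corresponding $l$ is at most $C(\ell(r)+j)$. For $j<j_*$ this follows from $n(2^jr)^D=(2^jr/r_n)^D$. For $j=j_*$ it follows from $\log n\le C(\ell(r)+j_*)$. Now sum, using $\sum_j4^{-jp}(\ell(r)+j)\le C\ell(r)$. ❑

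For a convex body $G$, let $h_G$ be its support function and

$$\delta(x)=\min_{\|u\|=1}\big(h_G(u)-\langle x,u\rangle\big).$$

This is the signed distance to $\partial G$. It is concave and positive inside $G$. Let $L\ge2$. Call $(G,g)$ an *$L$-regular pair* if $G\in\mathbb C$ has a $C^2$ boundary with principal curvatures in $[1/L,L]$, the continuous function $g$ has the sign of $\delta$, and

$$|g|\ge\min(|\delta|,1)/L\ \text{ everywhere},\qquad|g|\le L|\delta|\ \text{ on }\{\delta\ge-1\}.$$

**Lemma 6.3:** *Let $(G,g)$ be $L$-regular and $H=g\,dx+\nu+\pi$. Here $\nu$ is a finite signed measure and $\pi$ is a finite nonnegative measure on $\{\delta\ge1/L\}$. Suppose that $E(H)$ is attained and that*

$$|\nu(K)|\le t^{q+1}+t\int_K(1+|g|)\,dx\qquad\text{for all }K\in\mathbb K.\tag{6.3}$$

*There is $C=C(d)$ such that, in cases (a)–(c), $0<t\le L^{-C}$ implies*

$$U(H)\le L^Ct^{q+1}\log^5(1/t).$$

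**Proof:** Write $x\lesssim y$ for $x\le L^Cy$, with $C$ depending only on $d$. Put $G_s=\{\delta\ge s\}$.

By Blaschke's rolling theorem (Schneider (2014), Section 3.2), a ball of radius $1/L$ rolls freely in $G$, and $G$ slides freely in a ball of radius $L$. Thus, for $|s|\le1/(2L)$, the body $G_s$ has support function $h_G-s$. Its caps of height $y\le1/(2L)$ have diameter $\lesssim\sqrt y$, and volume both $\lesssim y^q$ and $\gtrsim y^q$.

*Step 1: Sets in a half-space.* For $t\le y\le1/(4L)$, a unit vector $u$ and $K\in\mathbb K$,

$$K\subset\{x:\langle x,u\rangle\ge h_G(u)-y\}\quad\Longrightarrow\quad H(K)\lesssim y^{q+1}.\tag{6.4}$$

Indeed, $\pi(K)=0$, so $H(K)\le t^{q+1}+\int_K(g+t+t|g|)$. The integrand is nonpositive where $\delta\le-2Lt$. The rest of $K$ lies in a cap of $G_{-2Lt}$ of height $y+2Lt$, and there the integrand is $\lesssim y$.

*Step 2: Case (a).* Since $S\le T$, it is enough to treat $T$. Let $A,B\in\mathcal C^2$ be disjoint. If one of them misses $G$, apply (6.4) to it and bound the value of the other by $E(H)$. Otherwise, replace them by arbitrarily small closed neighbourhoods. This changes their values arbitrarily little, and now $A\cap G$ and $B\cap G$ have interior points.

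Two disjoint planar convex bodies have exactly two outer common tangents. Their convex hull is the union of the two bodies and the quadrilateral spanned by any four corresponding contact points. Apply this to $A\cap G$ and $B\cap G$. Let $Q\subset G$ be the quadrilateral, and let $P$ be the intersection of the two supporting half-planes.

The bodies $A\cap P$ and $B\cap P$ have the same outer tangents, and the chosen points are again contact points. Therefore

$$K_0=(A\cap P)\cup(B\cap P)\cup Q$$

is convex. By additivity,

$$H(A)+H(B)=H(K_0)+H(A\setminus P)+H(B\setminus P)-H(Q\setminus(A\cup B)).\tag{6.5}$$

We have $H(K_0)\le E(H)$. Each of $A\setminus P$ and $B\setminus P$ is a disjoint union of two convex sets which miss $G$. By (6.4), their contribution is $\lesssim t^{5/2}$.

For the last term, cut $Q$ along a line strictly separating $A$ and $B$, and cut the pieces into a bounded number of triangles. Assign each cutting line to one side, so that all pieces are convex. Each triangle $\Theta\subset G$ meets at most one of $A,B$. It therefore suffices to show, for convex $K$,

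$$-H(\Theta\setminus K)\lesssim t^{5/2}\log^5(1/t).\tag{6.6}$$

Put $v=|\Theta\setminus K|$ and $k=\lceil2\log_2(1/t)\rceil$. Partition $[0,1]$ into $[0,2^{-k}]$ and the intervals $(2^{-j-1},2^{-j}]$, $0\le j<k$. Classifying the three barycentric coordinates by these intervals divides $\Theta$ into convex cells. There are $O(k^2)$ cells, because one coordinate is at least $1/3$. A cell involving the interval $[0,2^{-k}]$ has area $\lesssim t^2$.

Suppose that any other cell contains a point $x\notin K$, with coordinates $x_1\le x_2\le x_3$. Its area is at most $2|\Theta|x_1x_2$. This is the area of the parallelogram

$$\{x':|x_i'-x_i|\le x_i/2,\ i=1,2\},$$

which lies in the closure of $\Theta$ and is centred at $x$. The convex set $K$ cannot contain two points symmetric about $x$, so it misses at least half of the parallelogram. Hence the cell has area at most $2v$.

For each cell meeting $\Theta\setminus K$, apply (6.3) to the cell and to its intersection with $K$. This gives $|\nu(\Theta\setminus K)|\le t'(t^{3/2}+v)$, where $t'=L^Ck^2t$. Since $\pi\ge0$,

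$$-H(\Theta\setminus K)\le t't^{3/2}+\int_{\Theta\setminus K}(t'-g)\le t't^{3/2}+t'\,|\Theta\cap\{\delta\le Lt'\}|.$$

A point of $\Theta$ with $\delta\le s$ lies in a cap of $G$ of height $s$. This cap contains a vertex of $\Theta$, so the point is within distance $\lesssim\sqrt s$ of a vertex. It also lies in the strip $\{0\le\delta\le s\}$. Thus $|\Theta\cap\{\delta\le s\}|\lesssim s^{3/2}$, which proves (6.6).

*Step 3: Case (b).* Again we treat $T$. We need only consider disjoint ellipsoids with $H(A)+H(B)\ge H(G)$ and $|A|\ge|B|$. Put $\Delta=(A\cup B)\triangle G$. Apply (6.3) to the parts of $\Delta$ inside and outside $G$. As $\pi\ge0$ is carried by $G$, we obtain

$$\int_\Delta(|g|/2-t)\le2t^{q+1}.$$

The set $\{|g|\le4t\}$ has volume $\lesssim t$, and elsewhere the integrand is at least $t$. Hence $|\Delta|\lesssim t$.

Map $G$ affinely onto the unit ball $\mathbb B$; the distortion is $\lesssim1$. In these coordinates let $v=|\Delta|$. We claim that $A\supset(1-Cv)\mathbb B$ when $v$ is smaller than a constant depending on $d$.

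First, $A\to\mathbb B$ along any sequence with $v\to0$. Indeed, $|A\cap\mathbb B|$ is bounded below and $|A\setminus\mathbb B|\to0$, so the ellipsoids $A$ remain bounded and nondegenerate. If $P$ is a half-space containing $A$ and missing $B$, then $|A\triangle(\mathbb B\cap P)|\le v$. Any limit of $A$ is thus an ellipsoid which is the intersection of $\mathbb B$ with a half-space. It has no flat face, so it equals $\mathbb B$.

For $A$ near $\mathbb B$, let $y$ be the maximal deviation of its radial function from $1$. To first order in the parameters of $A$, the deviation is the sum of a linear and a quadratic form. Equivalence of norms in finite dimensions gives $|A\triangle\mathbb B|\ge cy$. Also, $B\cap\mathbb B$ lies in a cap of height $y$, and $A\triangle\mathbb B\subset\Delta\cup(B\cap\mathbb B)$. Therefore $cy\le v+Cy^{3/2}$, which proves the claim.

In the original coordinates, $B$ lies in a half-space as in (6.4) with $y\lesssim t$. Hence $H(A)+H(B)-E(H)\le H(B)\lesssim t^{q+1}$.

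*Step 4: Case (c).* Let $A$ maximize $H$. From $H(A)\ge H(G)$, $\pi(A)\le\pi(G)$ and (6.3),

$$\int_{G\setminus A}g\le2t^{q+1}+2t\int_G(1+|g|)+\int_{A\setminus G}(t-|g|/2)\lesssim t.$$

In particular $A\ne\emptyset$. Put $y=\max_{\|u\|=1}(h_G(u)-h_A(u))$. By separation and (6.4), it suffices to prove $y\lesssim t$, so assume $y\ge t$.

The set $A$ misses the interior of a cap of $G$ of height $\min(y,1/(2L))$. The preceding bound gives $y^{q+1}\lesssim t$. Thus $y$ is small enough for all cap estimates below. Note that $A\supset G_y$. We shall fix $\sigma\in(0,1)$ as a negative power of $L$.

Suppose first that $A\not\subset G_{-\sigma y}$. Then $A$ contains a point $z$ with $\langle z,u\rangle=h_G(u)+\sigma y$ for some unit vector $u$. Put

$$K=A\cap\{x:\langle x,u\rangle>h_G(u)+\sigma y/2\}.$$

Since $A\setminus K\in\mathbb C$, we have $H(K)\ge0$. On $K$ we have $g\le-\sigma y/(2L)$, and therefore

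$$|K|\big(\sigma y/(4L)-t\big)\le t^{q+1}.$$

If $P$ is the cap of $G_y$ of height $y$ in direction $u$, then $K\supset z+(\sigma/8)(P-z)$. Hence $|K|\gtrsim\sigma^dy^q$. It follows that $\sigma y\le8Lt$ or $\sigma^{d+1}y^{q+1}\lesssim t^{q+1}$, and either gives $y\lesssim t$.

Suppose now that $A\subset G_{-\sigma y}$. Let $u$ attain the maximum defining $y$, and let $x_0\in\partial G$ have outer normal $u$. Put $A^+=\operatorname{conv}(A\cup\{x_0\})$ and $\Delta=A^+\setminus A$. Optimality gives $H(\Delta)\le0$.

For $x\in\Delta$, the segment $[x_0,x]$ misses $A$, and hence $G_y$. It lies in a cap of $G_{-y}$ of height $2y$, so $\|x-x_0\|\lesssim\sqrt y$. Moreover, $x$ is outside $\mathbb B(x_0-u/L,\,1/L-y)\subset G_y$. This gives

$$\langle x_0-x,u\rangle\le y+L\|x-x_0\|^2/2\lesssim y.$$

Thus $\Delta$ lies in a cap $P'$ of $G_{-y}$ with $|P'|\lesssim y^q$. Apply (6.3) to $A^+\cap P'$ and $A\cap P'$, and use $A^+\subset G_{-\sigma y}$. We get

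$$|\nu(\Delta)|\lesssim ty^q,\qquad\int_{\Delta\setminus G}|g|\lesssim\sigma y^{q+1}.$$

Let $P$ be the cap of $G_y$ of height $y$ in the present direction $u$. The set $x_0+(P-x_0)/4$ lies in $\Delta$, and on it $\delta\ge y/4$ by concavity. Hence $\int_{\Delta\cap G}g\gtrsim y^{q+1}$.

The constants in these three estimates do not depend on $\sigma$. Fix $\sigma$ so that $\int_{\Delta\setminus G}|g|$ is at most half of $\int_{\Delta\cap G}g$. Then $H(\Delta)\le0$ and $\pi\ge0$ imply $y^{q+1}\lesssim ty^q$, as required. ❑

Call $\omega$ *admissible* if $\omega_0\le\omega\le r_n^{-1/2}$. Here $\omega_0$ is a sufficiently large constant if $\chi=0$, and a sufficiently large power of $\log n$ if $\chi=1$.

**Lemma 6.4:** *Let $\omega$ be admissible, $\rho=\omega r_n$ and $\gamma=\omega^{-\zeta/2}r_n^{d+2}$. With probability at least $1-C/\omega-o(1)$, the following hold.*

*(i) $U_n(\lambda)\le\gamma$ for all $\lambda\le M-\rho^2$.*

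*(ii) For all $\lambda\ge M-3\rho^2$ and $K\in\mathbb C$,*

$$H_{n,\lambda}(K)\le\gamma/2+\int_K\big(C\rho^2-c\min(\|x\|^2,1)\big)dx.\tag{6.7}$$

*(iii) At these levels $E_n(\lambda)\le C\rho^{d+2}$. If $H_{n,\lambda}(K)\ge0$, then $|K|\le C\rho^d$. If $H_{n,\lambda}(K)\ge\gamma$, then $K\subset\mathbb B(C\rho)$.*

*(iv) For all windows $\mathcal W\supset\mathbb B(C\rho)$ and all $\tau$ with $M-3\rho^2\le\tau/n\le M-\rho^2$,*

$$\max\{V(\xi_n),n\gamma\}=\max\{V(\xi_n;\mathcal W,\tau),n\gamma\}.$$

**Proof:** (i) Fix a small $\lambda_0>0$, and first consider $\lambda_0\le\lambda\le M-\rho^2$. Let $r$ be the largest number $2^i\rho$, $i\ge0$, not exceeding $\min(1,\sqrt{M-\lambda})$. Then $r^2\le M-\lambda\le Cr^2$. Put

$$G=\Gamma(\lambda)/r,\qquad g(x)=\frac{f(rx)-\lambda}{r^2},\qquad H(K)=\frac{H_{n,\lambda}(rK)}{r^{d+2}},\qquad\pi=0.$$

These pairs are $L$-regular with one constant $L$. For $\lambda$ near $M$, use

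$$g(x)=(M-\lambda)/r^2-\langle x,Jx\rangle/2+o(1)$$

in $C^2$ on bounded sets. For the other levels use (A1) and compactness. The lower bound for $|g|$ extends away from $\partial G$ because $f$ decreases along rays from $0$.

By (A1), $M-f(x)\ge c\min(\|x\|^2,1)$. Therefore $r^2+\min(\|rx\|^2,1)\le Cr^2(1+|g(x)|)$. Lemma 6.2, applied with $t/C$, gives

$$|\nu(K)|\le t\int_K(1+|g|)+Ct^{-p}(r_n/r)^D\ell(r)$$

for all levels belonging to this $r$. Choose $t^{p+q+1}=C(r_n/r)^D\ell(r)$. Then (6.3) holds, and $t$ is small by admissibility. Lemma 6.3 and (6.1) yield

$$U_n(\lambda)\le Cr_n^{d+2}(r_n/r)^\zeta\ell(r)^6\le\gamma.\tag{6.8}$$

The failure probabilities $Cr_n/r$ sum to at most $C/\omega$.

For $\lambda\le\lambda_0$, put $R=\operatorname{diam}\Gamma(\lambda)$ and $m(\lambda)=\lambda R^d$. Take $\lambda_0$ so small that the radial condition in (A2) holds on $\{f\le4\lambda_0\}$. For $u\le\lambda$ it gives $\Gamma(u)\subset(\lambda/u)^{1/(d+\kappa)}\Gamma(\lambda)$. Hence

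$$m(u)\le(u/\lambda)^{\kappa/(d+\kappa)}m(\lambda),\qquad\int\min(f,\lambda)=\int_0^\lambda|\Gamma(u)|\,du\le Cm(\lambda).$$

The function $m$ is continuous and increasing. Define $\lambda_n$ by $m(\lambda_n)=n^{-\beta}$; then $\lambda_n\ge n^{-C}$. By (2.1),

$$\sup_{\lambda\le\lambda_n}U_n(\lambda)\le1-H_{n,\lambda_n}(\Gamma(\lambda_n)).$$

The right side is nonnegative and has mean $\int\min(f,\lambda_n)$. It is therefore $O_P(n^{-\beta})$.

For $\lambda_n\le\lambda\le\lambda_0$, let $b$ be the power of two in $[2\lambda,4\lambda)$. Retain $X_i$ with probability $\min(1,b/f(X_i))$. Put

$$G=\Gamma(\lambda)/R,\qquad g(x)=\frac{\min(f(Rx),b)}{\lambda}-1,\qquad H(K)=\frac{H_{n,\lambda}(RK)}{m(\lambda)}.$$

Then $H=g\,dx+\nu+\pi$, where $\nu(K)=(\mu_n-\mu)(RK)/m(\lambda)$ and $\pi$ comes from the discarded points.

By (A2), the curvature bounds hold and $g$ is $L$-Lipschitz, with $L=n^{o(1)}$ uniformly over these levels. If $x=sx'$ with $x'\in\partial G$, then $|\delta(x)|\le|s-1|$, while the radial condition gives $|g(x)|\ge\min(|s-1|,1)/2$. So the pair is $L$-regular. Points are discarded only where $g\ge1$, and there $\delta\ge1/L$.

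Apply Lemma 6.1 with $Q_\infty$, $t/4$ and $z=\log^2n$, simultaneously for all these $b$ and all powers of two $t\in[1/n,1]$. With probability tending to one,

$$|\nu(K)|\le t|K|+Ct^{-p}\frac{\log^2n}{nm(\lambda)}.$$

Thus (6.3) holds with $t^{p+q+1}$ of order $\log^2n/(nm(\lambda))$. Since $nm(\lambda)\ge n^{1-\beta}$, we have $t\le n^{-c}$, and Lemma 6.3 applies. It gives $U_n(\lambda)\le n^{o(1)}m(\lambda)(nm(\lambda))^{-\beta}$. As $m$ is bounded and $\beta<1$, altogether

$$\sup_{\lambda\le\lambda_0}U_n(\lambda)=O_P(n^{-\beta+o(1)}).\tag{6.9}$$

This is $o_P(\gamma)$, because $n^{-\beta}=r_n^{d+2+\zeta}$ and $\gamma\ge r_n^{d+2+\zeta/4}$.

(ii) Use Lemma 6.2 with $r=\rho$ and a small constant $t$. The additive term is $C\omega^{-2p}\ell(\rho)r_n^{d+2}\le\gamma/2$.

(iii) The integrand in (6.7) is at most $C\rho^2$, and at most $-\rho^2$ outside a ball $\mathbb B'=\mathbb B(C_1\rho)$. Since $\gamma\le\rho^{d+2}$, the first two assertions follow.

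If $H_{n,\lambda}(K)\ge\gamma$, then $0<|K|\le C|K\cap\mathbb B'|$. Every section of $K$ orthogonal to a diameter has $(d-1)$-volume at most $d|K|/\operatorname{diam}K$, as one sees by joining it to the two endpoints. Consequently

$$|K\cap\mathbb B'|\le2C_1\rho\,d|K|/\operatorname{diam}K.$$

Thus $\operatorname{diam}K\le C\rho$, and $K$ meets $\mathbb B'$.

(iv) Fix $\lambda\ge M-3\rho^2$. If $E_n(\lambda)<\gamma$, the statistic at this level is below $\gamma$ with or without the window. Otherwise, (iii) shows that the window changes neither the maximum nor the maximizers.

A set contributing at least $\gamma$ to $S_n(\lambda)$ has excess mass at least $\gamma$. So do both members of a pair contributing at least $\gamma$ to $T_n(\lambda)$, since each has excess mass at most $E_n(\lambda)$. All these sets lie in the window. Hence the window does not change $\max(U_n(\lambda),\gamma)$. Part (i) disposes of the levels below $\tau/n$. ❑

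**Lemma 6.5:** *If $\omega=\omega_n\to\infty$ is admissible, then $P\big(S_n(M)\ge c\,\omega^{-2p}r_n^{d+2}\big)\to1$.*

**Proof:** Let $\rho=\omega r_n$. By Lemma 6.4(iii), with probability tending to one a maximizer at level $M$ has volume at most $C\rho^d$. It misses a point of $\mathbb B(C_2\rho)$, and hence a half-space through that point. This half-space contains one of the $2d$ fixed balls $\mathbb B(\pm C_3\rho e_i,\rho)$, where $C_3=\sqrt d(C_2+1)$.

It suffices to find in each fixed ball, with probability tending to one, a set $K\in\mathbb C$ with $nH_{n,M}(K)\ge c\rho^{-2p}$.

Put $N=\varepsilon\rho^{-2p-2}$ for a small constant $\varepsilon$. Then $N\to\infty$ and $N/n=\varepsilon\rho^d\omega^{-D}$. The fixed ball therefore contains a number tending to infinity of disjoint balls $K$ of volume $N/n$. On them $f\ge M-C\rho^2$, so

$$nH_{n,M}(K)\ge n(F_n-F)(K)-C\varepsilon\rho^{-2p}.\tag{6.10}$$

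We use the negative association of multinomial counts (Joag-Dev and Proschan (1983)).

Let $p=1$. By the central limit theorem, each $K$ satisfies $n(F_n-F)(K)\ge\frac12\sqrt{M\varepsilon}\,\rho^{-2}$ with probability at least $1/4$. By negative association, some $K$ does so with probability tending to one. For small $\varepsilon$, (6.10) gives the claim.

Let $p>1$, so that $\mathbb C=\mathcal C^d$ and $d\ge4$. One such ball $K$ contains at least

$$cN^{(d-1)/(d+1)}=c\,\varepsilon^{(d-1)/(d+1)}\rho^{-2p}$$

disjoint caps of volume $1/n$. Each is free of observations with probability bounded below, and these events are negatively correlated. By Chebyshev's inequality, a fixed fraction of the caps are empty with probability tending to one.

Removing the empty caps preserves convexity and raises $nH_{n,M}$ by $M$ for each cap. For small $\varepsilon$, this gain is at least twice the last term in (6.10). Finally, $n(F_n-F)(K)=O_P(\rho^{-p-1})=o_P(\rho^{-2p})$. ❑

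**Proofs of Theorem 3.1, Proposition 3.2 and Theorem 3.3:** By (2.1) and Lemmas 6.4 and 6.5, every admissible sequence $\omega\to\infty$ satisfies

$$P\big(c\,\omega^{-2p}\le U_n/r_n^{d+2}\le C\omega^{d+2}\big)\to1.$$

This proves Theorem 3.1. Proposition 3.2 follows from (6.9), and from (6.8) with $r$ bounded below.

For Theorem 3.3 take $\omega=\rho_n/r_n$. Lemma 6.5, applied to the admissible sequence $\omega^{\zeta/(8p)}$, shows that $U_n>\gamma$ with probability tending to one. Now use Lemma 6.4(iv). ❑

**Proofs of Section 4:**

**Proof of Theorem 4.1:** Here $nr_n^{d+4}=1$. Put $a=M/c_f$ and $\Sigma=a^{1/2}J^{-1/2}$, so that $\det\Sigma=M/a^2$. For $\lambda=M-ar_n^2s$, Taylor's formula gives

$$\frac{H_{n,\lambda}(r_n\Sigma K)}{c_fr_n^{d+2}}=W_n(K)+\int_K\big(s-\tfrac12\|y\|^2\big)dy+o(1),$$

uniformly in $s$ and in $K\subset\mathbb B(w)$, for each fixed $w$. Here $W_n(K)=(F_n-F)(r_n\Sigma K)/(c_fr_n^{d+2})$.

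The covariance of $W_n(K)$ and $W_n(K')$ tends to $|K\cap K'|$. The Lindeberg condition holds because $nr_n^d\to\infty$. Ellipsoids form a VC-class, and planar convex sets have a finite bracketing integral by fact 3. Thus $W_n$ converges weakly to $W$ in the supremum norm on $\{K\in\mathbb C:K\subset\mathbb B(w)\}$ (van der Vaart and Wellner (1996), Theorems 2.11.22 and 2.11.23).

Define $Z(k,w)$ like $Z$, but with $s\le k$ and sets in $\mathbb B(w)$. This functional of $W$ is Lipschitz in the supremum norm. Hence the correspondingly restricted and normalized statistic converges in distribution to $Z(k,w)$.

Fix a large $\omega$, and put $k=2\omega^2/a$ and $\varepsilon=\omega^{-\zeta/2}/c_f$. For large fixed $w$, Lemma 6.4(iv) shows that $T_n/(c_fr_n^{d+2})$ differs from the restricted statistic by at most $\varepsilon$, with probability at least $1-C/\omega-o(1)$.

The rescaled inequality (6.7) at $s=k$ is a closed condition. By the portmanteau theorem it passes to the limit on every ball. So, with probability at least $1-C/\omega$,

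$$Y_s(K)\le\varepsilon/2+\int_K(C\omega^2-c\|y\|^2)\,dy\qquad\text{for all }K\in\mathbb C,\ s\le k.$$

Since $\omega$ is arbitrary, almost surely $E(Y_s)<\infty$ for every $s$. On the event just displayed, the arguments for Lemma 6.4(iii) and (iv) give $|Z(k,w)-Z(k,\infty)|\le\varepsilon$ for large fixed $w$.

Let $\omega\to\infty$. Since $Z(k,\infty)\uparrow Z$, the asserted convergence holds in $[0,\infty]$. Theorem 3.1 shows that $0<Z<\infty$ almost surely.

Finally, add $b\psi_0\,dy$ to $W$, with $\psi_0$ from Section 5. The pair $B_1,B_2$ gains $2b|B_1|$, whereas a single convex set gains at most $b|B_1|$. So the shifted functional tends to infinity as $b\to\infty$. By the Cameron–Martin theorem each shift has a law equivalent to that of $W$. Hence $P(Z>z)>0$ for all $z$. ❑

We use two standard comparisons for point processes. First, the restriction of an i.i.d. sample to a set of probability $\varepsilon$ is within total variation distance $\varepsilon$ of the Poisson process with the same mean measure. This follows from the corresponding bound for the counts (Barbour and Hall (1984)). Second, Poisson processes with intensities $u,u'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt u-\sqrt{u'})^2)$, so that

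$$d_{TV}^2\le\int(\sqrt u-\sqrt{u'})^2.\tag{6.11}$$

**Proof of Theorem 4.2:** The function $\varphi(x)=\theta^{-1}M\exp(-\langle x,Jx\rangle/(2M))$ is a normal density. Take a sample of size $k_n$ from $\varphi$, dilate it by $b_n=(k_n/(\theta n))^{1/d}$, and call the result $\xi'$. By affine invariance, $V(\xi')$ has law $\mathcal L_{k_n}$. The mean measure of $\xi'$ has density $n\varphi_n$, where

$$\varphi_n(x)=M\exp\big(-\langle x,Jx\rangle/(2Mb_n^2)\big).$$

Put $\rho_n=r_n\exp(\sqrt{\log n})$, $\mathcal W=\mathbb B(\rho_n\log n)$ and $\tau=n(M-2\rho_n^2)$. Apply Theorem 3.3 to $f$ with radius $\rho_n$, and to $\varphi$ with radius $\rho_n/\sqrt\theta$. Dilation divides levels by $b_n^d$, and $k_n(M-2\rho_n^2)/(\theta b_n^d)=\tau$. Therefore, with probability tending to one,

$$V(\xi_n)=V(\xi_n;\mathcal W,\tau),\qquad V(\xi')=V(\xi';\mathcal W,\tau).$$

It remains to compare the two configurations on $\mathcal W$. Both may be replaced by Poisson processes, since the probability of $\mathcal W$ tends to zero. On $\mathcal W$, the functions $f$ and $\varphi_n$ are bounded below and differ by at most $C(\|x\|^3+n^{-\eta}\|x\|^2)$. The right side of (6.11) is thus at most

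$$n^{1+o(1)}\big(r_n^{d+6}+n^{-2\eta}r_n^{d+4}\big)=n^{o(1)}\big(r_n^{4-2p}+n^{-2\eta}r_n^{2-2p}\big).$$

This tends to zero because $p<2$ and $\eta>(p-1)/D$. ❑

**Proofs of Section 5:**

**Proof of Theorem 5.1:** For (i), choose $\eta'$ strictly between $(p-1)/D$ and $\min(\eta,1)$. Theorem 4.2 holds for arbitrary sequences, and hence uniformly over $|k-\theta n|\le n^{1-\eta'}$. This range contains $\lceil\hat\theta n\rceil$ with probability tending to one.

For (ii), note that $n^{-\eta}=o(r_n^2)$. Uniform consistency and (A1) give $\hat f(\hat x)=M+o_P(r_n^2)$ and $\hat x=o_P(r_n)$. With probability tending to one, $(\widehat{\mathcal W},\hat\tau)$ is therefore among the pairs covered by Theorem 3.3.

Condition on the data, and apply that theorem to an independent sample from $f$. Its restriction to $\widehat{\mathcal W}$ is within $o_P(1)$ of $\xi^*$ in total variation. This follows from Poisson approximation and (6.11), since

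$$n|\widehat{\mathcal W}|\,n^{-2\eta}=n^{2(p+1)/D-2\eta+o(1)}\to0.$$

In both cases, the joint law of $nU_n$ and the $N$ simulated values is within $o(1)$ in total variation of the law of $N+1$ independent copies of $nU_n$. For these the randomized rank is uniform. ❑

**Proof of Proposition 5.2:** Lemma 6.2 uses only a bound on the density and its tails, so it holds under $f_n$. Apply it with a small constant $t$ and $r=\omega r_n$. Choose $\omega\to\infty$ admissible with $\omega^{d+2}=o(a_n)$. As in (6.7), uniformly in $K\in\mathbb C$,

$$r_n^{-d-2}H_{n,M}(r_nK)\le a_n\int_K\psi+o_P(a_n).$$

For each fixed $K$, the left side equals $a_n\int_K\psi+O_P(1)$. Since $\psi$ is split, with probability tending to one no maximizer meets both $r_nB_1$ and $r_nB_2$. Hence

$$U_n\ge S_n(M)\ge\min_iH_{n,M}(r_nB_i)\ge ca_nr_n^{d+2}$$

with probability tending to one. If $\hat\theta=O_P(1)$, Theorem 3.1 for normal samples shows that the simulated values are $o_P(na_nr_n^{d+2})$. This proves (i).

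For (ii), $n\int(\sqrt{f_n}-\sqrt f)^2\le Ca_n^2nr_n^{d+4}=Ca_n^2\to0$. ❑
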